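\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\HH}{\mathcal H}
\newcommand{\wU}{\widetilde U}

\title{\bf Anytime-Valid Inference for U-statistics\\ from Few Stored Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many observations must be stored to run a confidence sequence for a degree-two U-statistic, when i.i.d.\ data are read once and accessed only through the kernel. Let $\sigma^2$ be the variance of the first Hoeffding projection, let $\lambda_\ell$ be the eigenvalues of the second, and put $v(k)=k^{-1}\sum_{\ell>k}\lambda_\ell^2$. For every square-integrable kernel and every $\varepsilon>0$, storing $20k$ observations suffices for an asymptotic confidence sequence with Gaussian boundaries and variance at most $4\sigma^2+v(k)+\varepsilon$, whether or not the kernel is degenerate. Conversely, for every square-summable bound on the spectrum, we construct a family of indefinite kernels on which any procedure storing $M$ observations can be simulated exactly from i.i.d.\ $\mathcal N(\theta,4\sigma^2+v(24M))$ variables, with $v$ computed from that bound. The worst-case memory is thus determined up to a universal factor. For bounded kernels, storing $D(n)=1+\sum_\ell\min(1,n\lambda_\ell^2)$ observations, times a power of $\log n$, reproduces the complete U-statistic almost surely to within less than its sampling error, and recovers the degenerate width $\log\log n/n$. Under a mild summability condition, $o(D(n))$ observations are too few for the rate $1/n$ in the worst case.
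\end{abstract}

\section{Introduction}

A degree-two U-statistic $U_n$ estimates $\theta=\E h(X_1,X_2)$ by averaging a symmetric kernel over all pairs of observations \cite{Hoeffding}. Its error has order $n^{-1/2}$, with asymptotic variance $4\sigma^2$, when the first Hoeffding projection has variance $\sigma^2>0$. When $\sigma=0$, as for the maximum mean discrepancy (MMD) under the null hypothesis \cite{Gretton}, the error has order $n^{-1}$ and its law depends on the eigenvalues $\lambda_\ell$ of the kernel.

A confidence sequence stays valid however long the data are monitored \cite{RS,Howard,WS}. Cai, Hu and Li \cite{CHL} constructed asymptotic confidence sequences around $U_n$, of width $\sqrt{\log\log n/n}$ in the nondegenerate regime and $\log\log n/n$ in the degenerate one. Later work replaced their spectral calibration by a bootstrap \cite{Boot} or by a reweighted statistic with a Gaussian limit \cite{LCH}. All of these methods compare each new observation with every earlier one. A procedure meant to run indefinitely therefore has to keep its whole history. Streaming implementations are among the problems left open in \cite{CHL}.

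The classical remedy is an incomplete or block U-statistic \cite{Blom,Janson,Zaremba}. With $M$ stored observations one sees fewer than $nM$ pairs, and any average of them with weights fixed in advance has variance at least $n^{-1}(4\sigma^2+M^{-1}\sum_\ell\lambda_\ell^2)$. The degenerate rate then requires $M\asymp n$. For positive semidefinite kernels and a fixed sample size, faster tests are available \cite{Choi}, including tests based on Nystr\"om approximation \cite{Chatalic} and on thinning \cite{CTT,Carrell}. Lower bounds are known for the number of kernel evaluations in supervised learning \cite{CMS} and for the number of bits in testing discrete distributions \cite{DGKR}. Measuring memory by the number of stored items is customary for streaming bandits \cite{AW}. None of these results tells us how many observations a general U-statistic has to keep.

This paper answers that question in terms of the spectrum, for one-pass procedures that access the data only through $h$. With fixed memory $M$, the excess variance $M^{-1}\sum_\ell\lambda_\ell^2$ can be reduced to
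\[
v(k)=\frac1k\sum_{\ell>k}\lambda_\ell^2,\qquad k\asymp M,
\]
and in the worst case no further. Theorem~\ref{thm:fixed} attains this, up to any $\varepsilon>0$, for every square-integrable kernel, with one Gaussian confidence sequence for both regimes. Theorem~\ref{thm:sim} is the converse. For each bound on the spectrum, it gives kernels on which everything that a procedure sees can be generated from a Gaussian location experiment. It covers every adaptive rule for keeping observations, and it yields a law of the iterated logarithm from below.

When the memory grows, the threshold for the rate $1/n$ is the effective dimension $D(n)=1+\sum_\ell\min(1,n\lambda_\ell^2)$. For every bounded kernel, memory $D(n)\log^{19}n$ suffices to follow $U_n$ along the whole sample path (Theorem~\ref{thm:grow} and Corollary~\ref{cor:cs}). No definiteness and no condition on the eigenfunctions is needed. Under a mild summability condition, memory $o(D(n))$ is insufficient in the worst case (Theorem~\ref{thm:need}). For the spectral bound $\ell^{-a}$ with $a>1/2$, the excess variance has order $M^{-2a}$, and the threshold is $n^{1/(2a)}$ up to logarithms.

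The upper bounds borrow several ideas from randomized linear algebra. Treating a low-rank part exactly and sampling the remainder is the principle of Hutch++ \cite{Hutch}. Lemma~\ref{lem:vol} is the volume-sampling bound of \cite{DRVW,GS}. Lemma~\ref{lem:drift} follows the operator-concavity argument of \cite{CETW}, and our regression step is a form of online row sampling \cite{CMP}. The new ingredients are the coupling behind the lower bounds and a one-pass selection of landmarks for indefinite kernels.

Section~\ref{sec:prelim} describes the model, Section~\ref{sec:main} states the results and algorithms, Section~\ref{sec:ex} treats examples, and Section~\ref{sec:end} discusses limitations. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\textbf{Hoeffding decomposition.} Let $X_1,X_2,\ldots$ be i.i.d.\ with law $P$, and let $h$ be symmetric with $\E h^2(X_1,X_2)<\infty$. We write $\|\cdot\|$ for $L^2$ and Hilbert--Schmidt norms and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants. Put $h_1(x)=\E h(x,X_1)-\theta$ and $\sigma=\|h_1\|$, and define $h_2$ by
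\[
h(x,y)=\theta+h_1(x)+h_1(y)+h_2(x,y).
\]
Let $\lambda_1,\lambda_2,\ldots$ be the eigenvalues of the integral operator of $h_2$, ordered by decreasing modulus. Set
\begin{equation}\label{eq:spec}
\tau_k^2=\sum_{\ell>k}\lambda_\ell^2,\quad v(k)=\frac{\tau_k^2}{k},\quad
D(N)=1+\sum_\ell\min(1,N\lambda_\ell^2)=1+\min_{k\ge0}(k+N\tau_k^2).
\end{equation}
The least $k\ge1$ with $v(k)\le1/N$ lies between $D(N)/3$ and $D(N)$. An \emph{envelope} is a nonnegative, nonincreasing, square-summable sequence $(\bar\lambda_\ell)$, and $\bar\tau,\bar v,\bar D$ are the quantities \eqref{eq:spec} computed from it.

\medskip\noindent\textbf{Procedures with limited memory.}

\begin{definition}
Let $M_n\ge1$ be nondecreasing. A \emph{procedure with memory $(M_n)$} maintains a set of held observations. At time $n$, the observation $X_n$ joins this set, which may then contain at most $M_n$ elements. The procedure may query $h(X_i,X_j)$ for any held $X_i,X_j$, including $i=j$. It then reports an output and permanently discards any held observations it chooses. Its decisions may depend on all earlier answers and on independent randomness, but it has no other access to the data. Its \emph{transcript} is the record of its queries, answers, discards and outputs.
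\end{definition}

The definition does not limit arithmetic or the storage of numbers, so the lower bounds allow both. Our algorithms use $O(M_n)$ kernel evaluations per observation and store $O(M_n^2)$ real numbers.

\medskip\noindent\textbf{Asymptotic anytime-valid inference.} As in \cite{WS,CHL}, intervals $\mathcal C_{m,n}$ have \emph{asymptotic time-uniform coverage $1-\alpha$} if
\[
\liminf_{m\to\infty}\PP(\theta\in\mathcal C_{m,n}\text{ for all }n\ge m)\ge1-\alpha .
\]

\begin{definition}
Let $\alpha\in(0,1)$ and let $W$ be a standard Brownian motion. A \emph{$(1-\alpha)$ boundary} is a nondecreasing function $b:[1,\infty)\to(0,\infty)$ such that $u\mapsto b(e^u)$ is uniformly continuous and $\PP\{|W(t)|<\sqrt t\,b(t)\text{ for all }t\ge1\}\ge1-\alpha$.
\end{definition}

Examples are the Gaussian-mixture boundary of \cite{RS} and the two-sided stitched boundary of \cite{Howard}, for which $b(t)\asymp\sqrt{\log\log t}$ at infinity. We use the following consequence of \cite[Theorem~2]{RS}, whose integral condition holds here by Kolmogorov's test. If $S_n$ is a random walk whose steps have mean zero and variance one, then
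\begin{equation}\label{eq:RS}
\liminf_{m\to\infty}\PP\{|S_n|<\sqrt n\,b(n/m)\text{ for all }n\ge m\}\ge1-\alpha .
\end{equation}

\section{Main results}\label{sec:main}

Our estimators have a common form. Let $g(x,y)=\{\phi(x)^\top\beta(y)+\phi(y)^\top\beta(x)\}/2$, where the vectors $\phi(x)$ and $\beta(x)$ are computed by comparing $x$ with a few held observations, called \emph{landmarks}. Write $U_I[f]$ for the U-statistic with kernel $f$ on the index set $I$. Given consecutive blocks $I_1,\ldots,I_B$ of length $w$, with union $I$, put
\begin{equation}\label{eq:est}
\wU=U_I[g]+\frac1B\sum_{a=1}^BU_{I_a}[h-g].
\end{equation}
The first term needs only the running sums of $\phi$, $\beta$ and $\phi^\top\beta$. The second needs only the current block. For a fixed $g$, the estimator is unbiased however poorly $g$ approximates $h$.

\medskip\noindent\textbf{Fixed memory.} The first result assumes only a second moment.

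\begin{theorem}\label{thm:fixed}
Let $k\ge1$ and $\varepsilon>0$. Algorithm~\ref{alg:fixed} has memory $20k$. Whenever $\E h^2(X_1,X_2)<\infty$, its outputs $\wU_n$ and $\widehat V_n$ satisfy
\[
\limsup_{n\to\infty}\frac{n(\wU_n-\theta)^2}{2\log\log n}\le\lim_{n\to\infty}\widehat V_n\le4\sigma^2+v(k)+\varepsilon\quad\text{a.s.}
\]
For every $(1-\alpha)$ boundary $b$, the intervals $[\wU_n\pm b(n/m)(\widehat V_n/n)^{1/2}]$ have asymptotic time-uniform coverage $1-\alpha$.
\end{theorem}

The algorithm is not told whether $\sigma=0$, and its boundary involves no eigenvalues. The next theorem shows that the term $v(k)$ cannot be improved in general.

\begin{theorem}\label{thm:sim}
Fix $\sigma\ge0$ and an envelope $(\bar\lambda_\ell)$. There are a law $P$ and a square-integrable kernel $h^0$, with mean zero, $\|h^0_1\|=\sigma$ and $|\lambda_\ell|\le\bar\lambda_\ell$, for which the following holds. Run any procedure with constant memory $M$ on the kernel $h^0+\theta$, where $\theta\in\R$ is unknown, and suppose that $V=4\sigma^2+\bar v(24M)$ is positive.
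\begin{enumerate}
\item[(i)] There is a randomized rule, not depending on $\theta$, that turns i.i.d.\ variables $Z_1,Z_2,\ldots\sim\mathcal N(\theta,V)$ into a process with exactly the law of the transcript. Up to time $n$ it uses only $Z_1,\ldots,Z_n$.
\item[(ii)] If the procedure reports estimates $\widehat\theta_n$, then for Lebesgue-almost every $\theta$,
\[
\limsup_{n\to\infty}\frac{n(\widehat\theta_n-\theta)^2}{2\log\log n}\ge4\sigma^2+\bar v(24M)\quad\text{a.s.}
\]
\end{enumerate}
\end{theorem}

Apply (ii) to the midpoints of a sequence of intervals. On the event that they cover $\theta$, their half-widths obey the same lower bound as $|\widehat\theta_n-\theta|$. Thus the best constant in the law of the iterated logarithm that can be guaranteed with memory $M\ge20$, over kernels with given $\sigma$ and envelope, lies between
\[
4\sigma^2+\bar v(24M)\qquad\text{and}\qquad4\sigma^2+\bar v(\lfloor M/20\rfloor).
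\]
The family $h^0+\theta$ can also be viewed as one kernel with varying $P$, by attaching $\theta$ to each observation as a coordinate.

\medskip\noindent\textbf{Growing memory.} The excess variance $v(M)/n$ falls to the degenerate order $n^{-2}$ when $M\asymp D(n)$. Theorem~\ref{thm:fixed} does not reach this range, because its search for landmarks comes with no rate. For bounded kernels, a different search is fast enough. Put $r_n=n^{-1/2}$ if $\sigma>0$ and $r_n=n^{-1}$ if $\sigma=0$.

\begin{theorem}\label{thm:grow}
Let $1\le M_n\le n$ be nondecreasing, with $M_n/n$ nonincreasing and $M_n\ge\log^{13}n$ for large $n$. There is a procedure with memory $(M_n)$ such that, for every $P$ and every kernel with $|h|\le1$, almost surely
\[
|\wU_n-U_n|=O\left(\frac{r_n}{\log n}+\Big\{\frac{\log^{17}n}{nM_n}\min_{1\le k\le M_n/\log^{13}n}\Big(\tau_k^2+\frac kn\Big)\Big\}^{1/2}\right).
\]
\end{theorem}

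\begin{corollary}\label{cor:cs}
Suppose in addition that $M_n\ge D(n)\log^{19}n$ for large $n$. Then $\wU_n-U_n=O(r_n/\log n)$ almost surely. If $\sigma=0$, the intervals
\[
\big[\wU_n\pm C_\alpha\{1+\log\log(en/m)\}/n\big]
\]
have asymptotic time-uniform coverage $1-\alpha$, where $C_\alpha$ depends only on $\alpha$.
\end{corollary}

In the setting of the corollary, any intervals around $U_n$ with asymptotic time-uniform coverage keep it when they are recentered at $\wU_n$ and widened by $r_n/\sqrt{\log n}$ on each side. Sharper boundaries can therefore be used whenever their nuisance parameters are available. The factor $D(n)$ cannot be reduced.

\begin{theorem}\label{thm:need}
Let the envelope satisfy $\sum_\ell\ell^{-1/2}\bar\lambda_\ell<\infty$. There are a law $P$ and a bounded kernel $h^0$, with mean zero, $\sigma=0$ and $|\lambda_\ell|\le\bar\lambda_\ell$, for which the following holds. If $M_n=o(\bar D(n))$ and $\alpha<1/2$, no procedure with memory $(M_n)$, run on $h^0+\theta$, reports intervals $\mathcal C_n$ such that for every $\theta\in[0,1]$
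\[
\liminf_{n\to\infty}\PP_\theta(\theta\in\mathcal C_n)\ge1-\alpha
\quad\text{and}\quad
\operatorname{length}(\mathcal C_n)=o_{\PP_\theta}\Big(\frac1n\sqrt{\bar D(n)/M_n}\Big).
\]
In particular, no such procedure estimates every $\theta\in[0,1]$ with error $O_{\PP_\theta}(1/n)$.
\end{theorem}

\noindent\textbf{Implementation.} Algorithm~\ref{alg:fixed} tests random challengers against an incumbent $g$. The superscript $+$ denotes the pseudoinverse.

\begin{algorithm}[h]
\caption{Confidence sequence with fixed memory}\label{alg:fixed}
\begin{algorithmic}[1]
\Require $k\ge1$ and $\varepsilon>0$. Set $d=2k+3$, $w=8k+1$ and $g=0$.
\For{$s=1,2,\ldots$}
\State Hold the next $d$ observations $y_1,\ldots,y_d$, and put $\psi(x)=(h(x,y_j))_{j\le d}$.
\State Over the next $2^s$ disjoint consecutive pairs $(X,X')$, form the averages $\widehat S$ of $\psi(X)\psi(X)^\top$ and $\widehat F$ of $h(X,X')\psi(X)\psi(X')^\top$.
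\State Put $A=\widehat S^+(\widehat F+\widehat F^\top)\widehat S^+/2$, and reset $A=0$ if $\|A\|_{\rm op}>s$.
\State Put $\phi=\psi\1\{|\psi|\le s\}$ and $g_s'(x,y)=\phi(x)^\top A\phi(y)$.
\State Average $(h-g)^2-(h-g_s')^2$ over the next $2^s$ pairs. If the result exceeds $\varepsilon$, replace $g$ by $g_s'$. Discard the landmarks of the loser.
\EndFor
\Ensure In parallel, at each time $n$, compute $\wU_n$ by \eqref{eq:est} from the blocks completed since the last replacement. Let $A,\phi$ belong to the incumbent, and let $\bar\phi_a,\bar\phi$ be the means of $\phi$ over $I_a$ and $I$. Let $\widehat V_n$ be $\varepsilon/2$ plus $w$ times the sample variance of $U_{I_a}[h-g]+2\bar\phi^\top A\bar\phi_a$, $a\le B$. While $B<2$, report the whole line.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:pilot} is the search behind Theorem~\ref{thm:grow}. For an indefinite kernel, the diagonal does not reveal how well a new observation is represented by the landmarks. The algorithm measures this against later arrivals, and the tests are short enough on average that few run at once.

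\begin{algorithm}[h]
\caption{One-pass choice of $g$ when $|h|\le1$}\label{alg:pilot}
\begin{algorithmic}[1]
\Require A horizon $n\ge3$, with $L=\log n$. The dictionary is a list of landmarks $y_j$ with weights $\omega_j$, and $\phi(x)=(\sqrt{\omega_j}\,h(x,y_j))_j$. It starts empty, with $\beta=0$.
\For{$s=0,1,\ldots$ with $2^s\le n$}
\State Put $N=2^s$ and $T=(s+2)2^s$.
\State \emph{Selection.} The next $N$ observations are candidates. The weight $\omega$ of the $i$th candidate $y$ is the largest power of two dividing $i$. Accept $y$ at once if $i=N$ or $\omega|\beta(y)|^2\ge1$.
\State Otherwise hold $y$ during the next $\lceil36L\omega(1+T|\beta(y)|^2)\rceil$ arrivals $x$. Accept it if the average of $\{h(x,y)-\phi(x)^\top\beta(y)\}^2$ over them is at least $1/\omega$, and discard it if not. These tests run concurrently.
\State When all tests have ended, add the accepted candidates to the dictionary.
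\State \emph{Regression.} Put $A_0=T\,\mathrm{Id}$, and draw $t^*$ uniformly from $\{0,\ldots,T-1\}$.
\For{the next arrivals $x_t$, $t=1,\ldots,t^*$}
\State Hold $x_t$ with probability $p_t=\max\{1/T,\phi(x_t)^\top A_{t-1}^{-1}\phi(x_t)\}$.
\State Put $\nu_t=\1\{x_t\text{ is held}\}/p_t$ and $A_t=A_{t-1}+\nu_t\phi(x_t)\phi(x_t)^\top$.
\EndFor
\State Put $\beta(y)=A_{t^*}^{-1}\sum_{t\le t^*}\nu_t\phi(x_t)h(x_t,y)$, and form $g_s$ from $\phi$ and $\beta$. Discard the points $x_t$ of the previous round.
\EndFor
\end{algorithmic}
\end{algorithm}

The procedure of Theorem~\ref{thm:grow} runs one copy for each $j\ge1$. Put $n_j=\lceil2^j/j^4\rceil$ and $w_j=\lfloor M_{n_j}/(4j^2)\rfloor$. Copy $j$ runs Algorithm~\ref{alg:pilot}, with horizon $2^{j+1}$, on the observations with indices in $(n_j,2n_j]$. It stops when these are exhausted or when it would hold more than $w_j$ observations, and keeps the last completed $g_s$ (or $g=0$ if there is none). It then evaluates \eqref{eq:est} on the completed blocks of length $w_j$ after time $2n_j$, reports the result for $2^j\le n<2^{j+1}$, and ends. The finitely many copies for which this is undefined report zero.

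\section{Examples}\label{sec:ex}

\paragraph{Sample variance.} For $h(x,y)=(x-y)^2/2$, the kernel $h_2$ has rank at most one, so $v(1)=0$. Under a finite fourth moment, Theorem~\ref{thm:fixed} comes within $\varepsilon$ of the variance $4\sigma^2$ with constant memory, without using the formula for $h$.

\paragraph{Gini mean difference.} Let $h(x,y)=|x-y|$, with any law on $[0,1]$. Cut $[0,1]$ at $O(k)$ points so that each remaining open interval has length and probability at most $1/k$. Set $h$ to zero when both arguments lie in the same interval. The resulting kernel has rank $O(k)$ and lies at squared distance $O(k^{-3})$ from $h$. Hence $v(k)=O(k^{-4})$ and $D(n)=O(n^{1/4})$. Block U-statistics have excess variance of order $k^{-1}$.

\paragraph{MMD with Gaussian kernel.} The Gaussian kernel has geometrically decaying eigenvalues under a univariate normal law \cite[Section~4.3]{RW}. For two normal samples, as in \cite{CHL}, the covariance operator of the MMD feature is at most twice the sum of those of the two samples, so its eigenvalues also decay geometrically. Thus $v(k)$ is exponentially small and $D(n)=O(\log n)$. After rescaling the kernel, Corollary~\ref{cor:cs} applies with polylogarithmic memory.

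\paragraph{General positive semidefinite kernels.} If $h$ is positive semidefinite and $h(x,x)\le1$, then $\sum_\ell|\lambda_\ell|\le1$. Hence $v(k)\le k^{-2}$ and $D(n)\le1+\sqrt n$ for every law, in any dimension. The kernels of Theorems~\ref{thm:sim} and~\ref{thm:need} are indefinite, but the order $\sqrt n$ is also necessary in this class.

\begin{proposition}\label{prop:psd}
Let $k\le n$ and $X=(a,z)$, where $a$ is uniform on $\{1,\ldots,k\}$ and $z$ is an independent sign with mean $\mu\in[1/2,3/4]$. For $h(X,X')=zz'\1\{a=a'\}$ we have $\sigma\le1/k$. Every procedure with memory $M$ has mean squared error at least $c/(nMk)$ at time $n$, for some such $\mu$.
\end{proposition}

With $k=\lceil\sqrt n\rceil$, the mean squared error of $U_n$ is $O(n^{-2})$, and matching it requires $M\gtrsim\sqrt n$.

\section{Concluding remarks}\label{sec:end}

For one-pass procedures with access only to kernel values, the worst-case cost of limited memory is governed by the tail of the spectrum beyond a constant multiple of $M$. With fixed memory this cost is an additional variance. For bounded kernels it becomes negligible once the memory exceeds $D(n)$ by logarithmic factors.

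The lower bounds concern the worst kernel under an envelope. A particular kernel may be easier, especially for a procedure that inspects the observations directly. The coverage guarantees are asymptotic for each fixed law, and Theorem~\ref{thm:fixed} gives no rate for its search. We have not optimized the logarithms in Theorem~\ref{thm:grow} or studied the algorithms numerically. The $O(M^2)$ auxiliary numbers mean that total storage is reduced only when $M$ is well below $\sqrt n$ or the observations are large. Removing the logarithms and treating kernels of higher degree remain open.

{\small
\begin{thebibliography}{99}
\bibitem{AW} S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. \emph{STOC}, 2020.
\bibitem{Blom} G. Blom. Some properties of incomplete U-statistics. \emph{Biometrika}, 63:573--580, 1976.
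\bibitem{CHL} L. Cai, Q. Hu and W. Li. Asymptotic anytime-valid inference for U-statistics. arXiv:2605.14692, 2026.
\bibitem{Carrell} A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi and L. Mackey. Low-rank thinning. \emph{ICML}, 2025.
\bibitem{CMS} N. Cesa-Bianchi, Y. Mansour and O. Shamir. On the complexity of learning with kernels. \emph{COLT}, 2015.
\bibitem{Chatalic} A. Chatalic, M. Letizia, N. Schreuder and L. Rosasco. A scalable Nystr\"om-based kernel two-sample test with permutations. arXiv:2502.13570, 2025.
\bibitem{CETW} Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. \emph{Comm. Pure Appl. Math.}, 78, 2025.
\bibitem{Choi} I. Choi, S. Pandey and P. Sarkar. Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470, 2026.
\bibitem{CMP} M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. \emph{APPROX/RANDOM}, 2016.
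\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.}, 2:225--247, 2006.
\bibitem{DGKR} I. Diakonikolas, T. Gouleakis, D. M. Kane and S. Rao. Communication and memory efficient testing of discrete distributions. \emph{COLT}, 2019.
\bibitem{CTT} C. Domingo-Enrich, R. Dwivedi and L. Mackey. Compress then test: powerful kernel testing in near-linear time. \emph{AISTATS}, 2023.
\bibitem{Gretton} A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Sch\"olkopf and A. Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13:723--773, 2012.
\bibitem{GS} V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. \emph{SODA}, 2012.
\bibitem{Hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.
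\bibitem{Howard} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 49:1055--1080, 2021.
\bibitem{Janson} S. Janson. The asymptotic distributions of incomplete U-statistics. \emph{Z. Wahrsch. Verw. Gebiete}, 66:495--505, 1984.
\bibitem{LCH} W. Li, L. Cai and Q. Hu. Martingalized U-statistics-based sequential inference: a blessing of degeneracy. arXiv:2611.00753, 2026.
\bibitem{Boot} J. Liu, L. Feng, L. Peng and Z. Wang. Boot-AVT: asymptotically anytime-valid testing with degenerate U-statistics via bootstrap. arXiv:2610.28931, 2026.
\bibitem{Hutch} R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. \emph{SOSA}, 2021.
\bibitem{RW} C. E. Rasmussen and C. K. I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
\bibitem{Rio} E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 22:146--163, 2009.
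\bibitem{RS} H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.}, 41:1410--1429, 1970.
\bibitem{WS} I. Waudby-Smith, D. Arbour, R. Sinha, E. H. Kennedy and A. Ramdas. Time-uniform central limit theory and asymptotic confidence sequences. \emph{Ann. Statist.}, 52:2613--2640, 2024.
\bibitem{Zaremba} W. Zaremba, A. Gretton and M. Blaschko. B-test: a non-parametric, low variance kernel two-sample test. \emph{NeurIPS}, 2013.
\end{thebibliography}}

\appendix

\section{Proofs of the lower bounds}

\subsection{The kernel}

An observation consists of independent coordinates: a variable $\xi\sim\mathcal N(0,1)$ and, for each level $j\ge1$, a label $a^j$ uniform on $\{1,\ldots,2^j\}$ and a standard Gaussian vector $z^j\in\R^{2^j}$. Let $Q_j$ subtract from a vector the mean of its entries, and put $\epsilon_j=2^{j/2}\bar\lambda_{2^{j+2}}$. Writing $u(a)$ for the $a$th entry of a vector $u$, define
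\begin{equation}\label{eq:hard}
h^0(X_i,X_l)=\sigma(\xi_i+\xi_l)+\sum_{j\ge1}\epsilon_j\big\{(Q_jz_i^j)(a_l^j)+(Q_jz_l^j)(a_i^j)\big\}.
\end{equation}
The terms are independent and centered, and $\sum_j\epsilon_j^2<\infty$. The series therefore converges almost surely and in $L^2$, also when $i=l$.

The vectors $Q_jz^j$ and $2^{j/2}Q_je_{a^j}$, where $e_a$ is a coordinate vector, are independent and centered, and both have covariance $Q_j$. So the first projection of $h^0$ is $\sigma\xi$, and level $j$ contributes the eigenvalues $\pm\bar\lambda_{2^{j+2}}$, each with multiplicity $2^j-1$. Different levels are orthogonal. Levels $1,\ldots,j$ contribute fewer than $2^{j+2}$ eigenvalues, so $|\lambda_\ell|\le\bar\lambda_\ell$.

Each row of a level sums to zero over the labels. The next lemma shows that a procedure with small memory cannot exploit this constraint.

\begin{lemma}\label{lem:flow}
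Suppose that observations carry labels $a_i\in\{1,\ldots,K\}$, that at most $M$ are held at once, and that $K\ge3M$. Each observation can be assigned a vector $u_i\in\R^K$ on arrival, using only its label and the past, so that the entries of $u_i$ sum to zero, $|u_i|^2\le6M$, and
\begin{equation}\label{eq:flow}
u_i(a_l)+u_l(a_i)=1
\end{equation}
whenever $i$ and $l$ are held together, including $i=l$.
\end{lemma}

\begin{proof}
We also maintain two further properties: all entries lie in $[-1,2]$, and held observations with equal labels have equal vectors. If a held observation has label $a_i$, copy its vector. This preserves every property.

Otherwise put $u_i(a_i)=1/2$, and $u_i(a_l)=1-u_l(a_i)$ for each other held $l$. This is unambiguous by the second property, and $x\mapsto1-x$ preserves $[-1,2]$. At most $M$ entries are now prescribed, with sum of modulus at most $2M$. At least $2M$ entries remain. Give them the common value that makes the total zero. This value has modulus at most one, and $|u_i|^2\le4M+(2M)^2/(2M)=6M$.

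If two observations are ever held together, the earlier one was held when the later one arrived. This gives \eqref{eq:flow}.
\end{proof}

Let $j_0$ be the least $j$ with $2^j\ge3M$, so that $2^{j_0+2}<24M$. The sum of $\bar\lambda_\ell^2$ over $2^{j+2}<\ell\le2^{j+3}$ is at most $4\epsilon_j^2$. Hence
\[
V^*:=4\sigma^2+\frac1{6M}\sum_{j\ge j_0}\epsilon_j^2\ \ge\ 4\sigma^2+\bar v(24M)=V.
\]
Apply Lemma~\ref{lem:flow} at each level $j\ge j_0$ to obtain vectors $u_i^j$, and put $u_i^j=0$ for $j<j_0$. Define a direction in the coordinates $(\xi,z^1,z^2,\ldots)$ by
\[
\eta_i=\frac1{V^*}\Big(2\sigma,\ \frac{\epsilon_1u_i^1}{6M},\ \frac{\epsilon_2u_i^2}{6M},\ \ldots\Big).
\]
Then $|\eta_i|^2\le1/V^*\le1/V$. Since $Q_ju_i^j=u_i^j$, equations \eqref{eq:hard} and \eqref{eq:flow} give
\begin{equation}\label{eq:shift}
h^0(X_i+\theta\eta_i,\ X_l+\theta\eta_l)=h^0(X_i,X_l)+\theta
\end{equation}
for all $i,l$ held together. The shifts leave the labels unchanged.

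\subsection{Proof of Theorem~\ref{thm:sim}}

(i) The simulator runs the procedure on artificial observations $\widehat X_i$ and answers its queries with $h^0$. At time $i$ it draws fresh labels and computes $\eta_i$. It draws a fresh sequence $\zeta_i$ of independent standard Gaussian variables, and takes as the remaining coordinates of $\widehat X_i$
\[
Z_i\eta_i+(\mathrm{Id}-V\eta_i\eta_i^\top)^{1/2}\zeta_i .
\]
The square root exists because $V|\eta_i|^2\le1$. It is a rank-one perturbation of the identity, so it acts on $\zeta_i$ almost surely. None of these steps uses $\theta$.

Given the past and the new labels, the displayed sequence is Gaussian with mean $\theta\eta_i$ and identity covariance. The points $X_i=\widehat X_i-\theta\eta_i$ are therefore i.i.d.\ with law $P$ and independent of the procedure's own randomness. By \eqref{eq:shift}, every answer equals $h^0(X_i,X_l)+\theta$. This proves (i).

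(ii) By (i), we may take $\widehat\theta_n$ to be a function of $Z_1,\ldots,Z_n$ and independent randomness. Draw $\theta\sim\mathcal N(0,1)$. Fix an integer $R\ge4$, put $n_j=R^j$, and write $\bar Z_n$ for the sample mean. Given the auxiliary randomness and $Z_1,\ldots,Z_{n_j}$, the variable $\bar Z_{n_{j+1}}$ is Gaussian with variance
\[
\Big(1-\frac1R\Big)^2\Big\{\frac V{n_j+V}+\frac V{(R-1)n_j}\Big\}\sim\Big(1-\frac1R\Big)\frac V{n_j}.
\]
Among intervals of a given length, the centered one has the largest Gaussian probability. So the event
\[
|\bar Z_{n_{j+1}}-\widehat\theta_{n_j}|>(1-1/R)\sqrt{2V\log j/n_j}
\]
has conditional probability at least $j^{-(1-1/R)+o(1)}$. By L\'evy's conditional Borel--Cantelli lemma, it occurs infinitely often almost surely.

The law of the iterated logarithm gives $|\bar Z_{n_{j+1}}-\theta|\le\{R^{-1/2}+o(1)\}\sqrt{2V\log j/n_j}$. Since $\log\log n_j\sim\log j$, the upper limit in (ii) is at least $(1-R^{-1}-R^{-1/2})^2V$. Let $R\to\infty$ and apply Fubini's theorem. \qed

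\subsection{Proof of Theorem~\ref{thm:need}}

Use \eqref{eq:hard} with $\sigma=0$, but give the entries of each $z^j$ the density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Their variance is less than one, so the eigenvalues only decrease in modulus. Also $|h^0|\le4\sum_j\epsilon_j\le C\sum_\ell\ell^{-1/2}\bar\lambda_\ell<\infty$.

Fix $n$ and take $M=M_n$. By \eqref{eq:shift}, the transcript up to time $n$ is obtained by running the procedure with $h^0$ on the points $\widehat X_i=X_i+\theta\eta_i$. Here $\eta_i$ is a function of the labels, the earlier $\widehat X_l$ and the procedure's randomness, and this function does not depend on $\theta$.

Since $\int\{(\sqrt f)'\}^2=\pi^2/4$, two translates of $f$ at distance $t$ have Hellinger affinity at least $1-\pi^2t^2/8$. Given the past, the laws of $\widehat X_i$ under $\theta$ and $\theta+\Delta$ thus have affinity at least $1-\pi^2\Delta^2/(8V)$, where $V=\bar v(24M_n)$. Integrating successively over $i=n,\ldots,1$ shows that the joint laws have affinity at least $1-n\pi^2\Delta^2/(8V)$. The transcripts are therefore within total variation distance $2\Delta\sqrt{n/V}$.

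By \eqref{eq:spec}, $\bar D(n)\le1+24M_n+n\bar\tau_{24M_n}^2$, where $M_n$ may be taken to be an integer. Hence $V\ge\bar D(n)/(48nM_n)$ for large $n$. Put $\kappa=(1-2\alpha)/28$ and $\Delta_n=\kappa n^{-1}\sqrt{\bar D(n)/M_n}$. Then $\Delta_n\to0$, and the distance above is at most $14\kappa$ for $\Delta=\Delta_n$.

Let $p_n(\theta)=\PP_\theta\{\theta\in\mathcal C_n,\ \operatorname{length}(\mathcal C_n)<\Delta_n\}$. The events for $\theta$ and $\theta+\Delta_n$ are disjoint, so $p_n(\theta)+p_n(\theta+\Delta_n)\le1+14\kappa$. Integrating gives
\[
\limsup_n\ 2\int_0^1p_n(\theta)\,d\theta\le1+14\kappa<2(1-\alpha).
\]
If the intervals had both stated properties, Fatou's lemma would give $\liminf_n\int_0^1p_n\ge1-\alpha$, a contradiction. For the last assertion, use the intervals $\widehat\theta_n\pm n^{-1}\{\bar D(n)/M_n\}^{1/4}$. \qed

\subsection{Proof of Proposition~\ref{prop:psd}}

Here $\theta=\mu^2/k$ and $h_1(X)=\mu(z-\mu)/k$, so $\sigma\le1/k$. Reveal all labels to the procedure. Reveal the sign of an observation when it is first held together with another one of the same label. This information determines every answer.

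An arrival matches a held label with probability at most $M/k$, and then reveals at most two new signs. Each newly revealed sign is independent of what was revealed before. By the chain rule, the Kullback--Leibler divergence between the transcripts for $\mu=1/2$ and $\mu=1/2+\delta$ is at most $CnM\delta^2/k$, for $\delta\le1/4$. Take $\delta=c\sqrt{k/(nM)}$. The two values of $\theta$ differ by at least $\delta/k$, and Le Cam's two-point bound completes the proof. \qed

\section{Proofs of the upper bounds}

Write $h_y=h(\cdot,y)$, and let $\HH$ be the integral operator of $h$, with singular values $s_1\ge s_2\ge\cdots$. Then $\E(h_Y\otimes h_Y)=\HH^2$ for $Y\sim P$. The kernel $h-h_2$ has rank at most two, so
\begin{equation}\label{eq:interlace}
s_{\ell+2}\le|\lambda_\ell|.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{lemma}\label{lem:vol}
Let $d=2k+3$, and let $\Pi$ be the orthogonal projection onto the span of $h_{Y_1},\ldots,h_{Y_d}$, where the $Y_j$ are i.i.d.\ with law $P$. With positive probability, $\|\HH-\Pi\HH\Pi\|^2\le4\tau_k^2$.
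\end{lemma}

\begin{proof}
Let $\Gamma_r$ be the Gram determinant of $h_{Y_1},\ldots,h_{Y_r}$, and let $e_r$ be the $r$th elementary symmetric function of $(s_\ell^2)$. The Cauchy--Binet formula gives $\E\Gamma_r=r!\,e_r$. If $\HH$ has rank $r<d$, then $\Gamma_r>0$ with positive probability, and on that event $\Pi\HH\Pi=\HH$.

Otherwise, note that $\Gamma_{d+1}=\Gamma_d\|(\mathrm{Id}-\Pi)h_{Y_{d+1}}\|^2$. Under the density proportional to $\Gamma_d$, the mean of $\|(\mathrm{Id}-\Pi)\HH\|^2$ is therefore $(d+1)e_{d+1}/e_d$. Every set of $d+1=2k+4$ indices contains at least $k+2$ that exceed $k+2$. So
\[
(k+2)e_{d+1}\le e_d\sum_{\ell>k+2}s_\ell^2\le e_d\tau_k^2,
\]
and the mean is at most $2\tau_k^2$. Finally, $\HH-\Pi\HH\Pi$ is the orthogonal sum of $(\mathrm{Id}-\Pi)\HH$ and $\Pi\HH(\mathrm{Id}-\Pi)$, each of norm at most $\|(\mathrm{Id}-\Pi)\HH\|$.
\end{proof}

\emph{Memory.} The algorithm holds two sets of landmarks, one block and one further observation. The total is at most $2d+w+1=12k+8\le20k$. The variance estimate is computed from the running first and second moments of $(U_{I_a}[h-g],\bar\phi_a)$.

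\emph{The search.} Fix landmarks as in Lemma~\ref{lem:vol}, and let $S,F$ be the means of $\widehat S,\widehat F$. They are finite by the Cauchy--Schwarz inequality, and $\Pi\HH\Pi$ has kernel $\psi(x)^\top S^+FS^+\psi(y)$. Since $\psi(X)$ lies in the range of $S$ almost surely, the law of large numbers gives $A\to S^+FS^+$ in probability as $s\to\infty$. Also $\phi\to\psi$ in $L^2$. For each $\delta>0$, the probability that $\|h-g_s'\|^2\le4\tau_k^2+\delta$ is thus bounded away from zero for large $s$. The challengers are independent, so
\[
\liminf_s\|h-g_s'\|^2\le4\tau_k^2\quad\text{a.s.}
\]

In round $s$, both $g$ and $g_s'$ are bounded by $s^3$. The variable averaged in the comparison is $g^2-g_s'^2-2h(g-g_s')$. Its conditional mean is $\|h-g\|^2-\|h-g_s'\|^2$, and its conditional variance is at most $Cs^{12}(1+\|h\|^2)$. By Chebyshev's inequality and the Borel--Cantelli lemma, the error of the average tends to zero almost surely. Every late replacement therefore lowers $\|h-g\|^2$ by at least $\varepsilon/2$. There are only finitely many replacements, and the final incumbent satisfies
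\begin{equation}\label{eq:final}
\|h-g\|^2\le4\tau_k^2+\varepsilon .
\end{equation}

\emph{The estimator.} Fix the end $t$ of a round, and consider the version of the algorithm that makes no replacement after $t$. It agrees with the actual algorithm at all times, with probability tending to one as $t\to\infty$. It suffices to analyze this version conditionally on $X_1,\ldots,X_t$, so that $g$ is fixed.

Put $\mu=\E\phi(X)$ and $f=h-g$. The laws of large numbers and of the iterated logarithm give, almost surely,
\[
U_I[g]=\mu^\top A\mu+2\mu^\top A(\bar\phi-\mu)+O(\log\log n/n).
\]
Number the completed blocks that start after $t$ as $1,\ldots,B(n)$. The earlier ones contribute $O(1/n)$, so
\begin{equation}\label{eq:lin}
\wU_n-\theta=\frac1{B(n)}\sum_{a\le B(n)}\chi_a+O\Big(\frac{\log\log n}n\Big),\qquad
\chi_a=\frac2w\sum_{i\in I_a}h_1(X_i)+U_{I_a}[f_2].
\end{equation}
The $\chi_a$ are i.i.d.\ and centered, with
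\[
V_0:=w\operatorname{Var}\chi_a=4\sigma^2+\frac{2\|f_2\|^2}{w-1}\le4\sigma^2+\frac{\|h-g\|^2}{4k}.
\]
Each $\chi_a$ differs by a constant from $U_{I_a}[f]+2\mu^\top A\bar\phi_a$. The strong law therefore gives $\widehat V_n\to V_0+\varepsilon/2$. By \eqref{eq:lin}, the upper limit in the theorem equals $V_0$. Together with \eqref{eq:final}, this proves the displayed inequalities.

By \eqref{eq:RS}, with limiting probability at least $1-\alpha$, the average in \eqref{eq:lin} has modulus at most $\{V_0/(wB(n))\}^{1/2}\,b(B(n)/B(m))$ for all $n\ge m$. This is trivially true if $V_0=0$. As $m\to\infty$, uniformly in $n\ge m$, we have $wB(n)/n\to1$ and hence $b(B(n)/B(m))/b(n/m)\to1$. The margin $\varepsilon/2$ in $\widehat V_n$ absorbs these factors. It also absorbs the remainder in \eqref{eq:lin}, because $b\ge b(1)>0$. This proves the coverage. \qed

\subsection{Analysis of Algorithm~\ref{alg:pilot}}

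For a positive operator $G$ with bounded inverse and a bounded operator $R$, completing the square gives
\begin{equation}\label{eq:var}
\langle f,(G^{-1}+RR^*)^{-1}f\rangle=\min_z\big\{\langle f-Rz,G(f-Rz)\rangle+\|z\|^2\big\}.
\end{equation}

\begin{lemma}\label{lem:drift}
Let $f_1,\ldots,f_N$ be independent bounded random elements of $L^2(P)$, and let $G_0$ be a fixed positive operator with bounded inverse. Put $G_i=(G_0^{-1}+\sum_{l\le i}f_l\otimes f_l)^{-1}$. Then
\[
\E G_N\preceq\Big(G_0^{-1}+\sum_{i\le N}S_i\Big)^{-1},\qquad S_i=\E\frac{f_i\otimes f_i}{1+\langle f_i,G_0f_i\rangle}.
\]
\end{lemma}

\begin{proof}
The Sherman--Morrison formula and $G_{i-1}\preceq G_0$ give
\[
\E(G_i\mid f_1,\ldots,f_{i-1})\preceq G_{i-1}-G_{i-1}S_iG_{i-1}\preceq(G_{i-1}^{-1}+S_i)^{-1}.
\]
The second inequality is $1-x\le(1+x)^{-1}$ applied to $G_{i-1}^{1/2}S_iG_{i-1}^{1/2}$. By \eqref{eq:var}, the map $G\mapsto(G^{-1}+S_i)^{-1}$ is increasing and concave. Jensen's inequality and induction finish the proof.
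\end{proof}

\begin{proposition}\label{prop:pilot}
Let $|h|\le1$ and $\delta\in(0,1)$. Rounds $0,\ldots,s$ of Algorithm~\ref{alg:pilot} read at most $CL^22^s$ observations. With probability at least $1-\delta-C/n$, simultaneously for all $s$ with $2^s\le n$, they hold at most $C\delta^{-1}L^4D(2^s)$ observations at a time, and
\[
\|h-g_s\|^2\le C\delta^{-1}L\,D(2^s)/2^s .
\]
\end{proposition}

\begin{proof}
In round $s$, the candidates of weight $2^l$ have total weight $N/2$ if $l<s$, and $N$ if $l=s$. The dictionary thus has total weight at most $T$ throughout the round, so $|\phi(x)|^2\le T$ and $p_t\le1$. A tested candidate has $\omega|\beta(y)|^2<1$, so its test lasts at most $1+36L(N+T)$ steps. This proves the first assertion.

For the current dictionary, let $\Phi z=\phi(\cdot)^\top z$ and $G=(\mathrm{Id}+\Phi\Phi^*)^{-1}$. Put
\[
\rho(y)=\lang h_y,Gh_y\rangle,\qquad q(y)=\|h_y-\Phi\beta(y)\|^2+|\beta(y)|^2 .
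\]
By \eqref{eq:var}, $\rho(y)=\min_z\{\|h_y-\Phi z\|^2+|z|^2\}\le\min\{1,q(y)\}$. Let $\bar q_s=\int q\,dP$ at the end of round $s$, and note that $\bar q_{-1}\le1$. Symmetrization does not increase the distance to $h$, so $\|h-g_s\|^2\le\bar q_s$.

\emph{Step 1: the tests.} Given a candidate $y$ and the past, the terms averaged in its test are i.i.d., with mean $\|h_y-\Phi\beta(y)\|^2$ and values in $[0,2+2T|\beta(y)|^2]$. If $\omega q(y)\ge3$ and $y$ is not accepted at once, this mean is at least $2/\omega$. If $\omega q(y)<1/2$, it is at most $1/(2\omega)$. By the multiplicative Chernoff bounds, except with probability $e^{-3L}=n^{-3}$,
\begin{equation}\label{eq:tests}
\omega q(y)\ge3\ \Rightarrow\ y\text{ is accepted}\ \Rightarrow\ \omega q(y)\ge1/2\text{ or }i=N.
\end{equation}
There are at most $2n$ candidates in all. From now on we analyze the modified run in which every decision that violates \eqref{eq:tests} is reversed. It equals the actual run except with probability $2n^{-2}$.

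\emph{Step 2: selection.} Condition on the earlier rounds, which determine $G$ and $\rho$. For the candidates $Y_i$ with weights $\omega_i$, put
\[
f_i=\sqrt{\omega_i}\,h_{Y_i}\1\{\omega_i\rho(Y_i)\ge3\text{ or }i=N\}.
\]
These elements are independent, even though the tests share observations. By \eqref{eq:tests} and $\rho\le q$, every candidate with $f_i\ne0$ is accepted. So the new operator satisfies $G'\preceq(G^{-1}+\sum_if_i\otimes f_i)^{-1}$. In the notation of Lemma~\ref{lem:drift},
\[
\sum_iS_i=\E\{\kappa(Y)\,h_Y\otimes h_Y\},\qquad
\kappa(y)=\sum_{i\le N}\frac{\omega_i\1\{\omega_i\rho(y)\ge3\text{ or }i=N\}}{1+\omega_i\rho(y)}.
\]
If $N\rho(y)<3$, the last term is at least $N/4$. Otherwise, since $\rho(y)\le1$, some $l\le s$ has $3\le2^l\rho(y)<6$, and the terms of weight $2^l$ contribute at least $N/14$. Lemma~\ref{lem:drift} now gives $\E G'\preceq(\mathrm{Id}+N\HH^2/14)^{-1}$. By \eqref{eq:interlace}, the new residual $\rho'$ satisfies
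\begin{equation}\label{eq:rho}
\E\int\rho'\,dP=\E\operatorname{tr}(G'\HH^2)\le\sum_\ell\frac{s_\ell^2}{1+Ns_\ell^2/14}\le\frac{28D(N)}N .
\end{equation}

\emph{Step 3: regression.} Condition on the new dictionary and fix $y$. Imagine that the regression continues for all $T$ steps. Let $J_t$ be the minimum, and $\beta_t$ the minimizer, of
\[
z\mapsto\sum_{i\le t}\nu_i\{h(x_i,y)-\phi(x_i)^\top z\}^2+T|z|^2 .
\]
Then $\beta(y)=\beta_{t^*}$. Given $x_t$ and the past, $\nu_t$ has mean one. Inserting the minimizer that defines $\rho'(y)$ therefore gives $\E J_T\le T\rho'(y)$. Minimizing a quadratic after a rank-one update gives
\[
J_t-J_{t-1}=\frac{\nu_t\{h(x_t,y)-\phi(x_t)^\top\beta_{t-1}\}^2}{1+\nu_t\phi(x_t)^\top A_{t-1}^{-1}\phi(x_t)},
\]
and the denominator is at most two. Hence $\sum_{t<T}\E\|h_y-\Phi\beta_t\|^2\le2T\rho'(y)$. Also $T|\beta_t|^2\le J_t\le J_T$. Averaging over $t^*$ yields $\E q(y)\le3\rho'(y)$.

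With \eqref{eq:rho}, this gives $\E\bar q_s\le84D(2^s)/2^s$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:q}
\bar q_s\le C\delta^{-1}L\,D(2^s)/2^s\quad\text{for all }s.
\end{equation}

\emph{Step 4: memory.} A sum of independent indicators exceeds twice its mean plus $CL$ with probability at most $n^{-4}$. We apply this conditionally to at most $CL^2n$ sums, and work on the event \eqref{eq:q}. There are three kinds of held observations.

First, the accepted candidates of round $s$ number at most $1+\sum_i\1\{\omega_iq(Y_i)\ge1/2\}$. The conditional mean of this quantity is at most $1+2T\bar q_{s-1}\le C\delta^{-1}L^2D(2^s)$. Summing over rounds, the dictionary has size $d_s\le C\delta^{-1}L^3D(2^s)$.

Second, consider the candidates under test. The length $t_i$ of a test depends only on $Y_i$ and $\omega_i$, so their number at a given time is a sum of independent indicators. Candidates of weight $\omega$ arrive at least $\omega$ steps apart. Their contribution to the mean is therefore at most
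\[
1+\E t_i/\omega\le2+36L(1+T\bar q_{s-1}).
\]
There are $s+1$ weights, so at most $C\delta^{-1}L^4D(2^s)$ candidates are under test at once.

Third, consider the regression points. Each held $x_t$ with $p_t>1/T$ doubles $\det A_t$. Since $A_t\preceq(T+T^3)\,\mathrm{Id}$, there are at most $d_s\log_2(1+T^2)\le CLd_s$ of them. The number of the others is dominated by a binomial variable with mean one. Regression points from at most two rounds are held together. Adding the three bounds proves the proposition.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:grow} and Corollary~\ref{cor:cs}}

For martingale differences $d_i$ and $p\ge2$, we have $\|\sum_id_i\|_p^2\le(p-1)\sum_i\|d_i\|_p^2$ \cite[Theorem~2.1]{Rio}. Here $|h_1|\le2$ and $|h_2|\le4$. Applying the inequality once and twice, respectively, gives for deterministic coefficients
\begin{equation}\label{eq:mom}
\Big\|\sum_ia_ih_1(X_i)\Big\|_p\le2\Big(p\sum_ia_i^2\Big)^{1/2},\quad
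\Big\|\sum_{i<l}a_{il}h_2(X_i,X_l)\Big\|_p\le4p\Big(\sum_{i<l}a_{il}^2\Big)^{1/2}.
\end{equation}

\emph{Memory.} A copy that is active at time $t$ has $n_j\le t$ and holds at most $2w_j\le M_t/(2j^2)$ observations. The total is less than $M_t$.

\emph{The approximation.} Let $2^j\le n<2^{j+1}$, with $j$ large, and write $L=\log n\asymp j$. Because $M_n/n$ is nonincreasing, $w_j\ge cM_n/L^6$. Apply Proposition~\ref{prop:pilot} with $\delta=j^{-2}$, viewing the run of copy $j$ as the initial part of an unrestricted run. By the Borel--Cantelli lemma, its conclusion holds for all large $j$ almost surely.

Given $1\le k\le M_n/L^{13}$, let $N$ be the largest power of two not exceeding $\min(cn/L^6,k/\tau_k^2)$. Then $N\ge1$, since $\tau_k\le1$, and $D(N)\le3k$ by \eqref{eq:spec}. For small $c$ and large $j$, the rounds with $2^s\le N$ read at most $n_j$ observations and hold at most $CL^6k\le w_j$. They are therefore completed. The ratio $D(N)/N$ is nonincreasing in $N$, so the last completed round gives
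\begin{equation}\label{eq:approx}
\|h-g\|^2\le CL^3k/N\le CL^9(\tau_k^2+k/n).
\end{equation}

\emph{Comparison with $U_I[h]$.} Put $f=h-g$. The constant and first-order parts of $f$ cancel in \eqref{eq:est}, leaving
\[
\wU_n-U_I[h]=\frac1B\sum_{a\le B}U_{I_a}[f_2]-U_I[f_2].
\]
Given $g$, each term on the right is a reverse martingale in $B$, with variance at most $C\|f\|^2/(|I|w_j)$. By Doob's inequality, the maximum of $(\wU_n-U_I[h])^2$ over $2^j\le n<2^{j+1}$ has conditional mean at most $C\|f\|^2/(2^jw_j)$. By Markov's inequality and the Borel--Cantelli lemma, it is at most $j^2$ times this bound for all large $j$. With \eqref{eq:approx}, almost surely for large $n$ and every admissible $k$,
\[
(\wU_n-U_I[h])^2\le\frac{CL^{17}}{nM_n}\Big(\tau_k^2+\frac kn\Big).
\]

\emph{Comparison with $U_n$.} The set $I$ is deterministic and omits at most $3n_j\le Cn/L^4$ of the first $n$ indices. So $U_n-U_I[h]$ is the sum of two expressions of the form \eqref{eq:mom}, with
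\[
\sum_ia_i^2=\frac4{|I|}-\frac4n\le\frac C{nL^4},\qquad
\sum_{i<l}a_{il}^2=\binom{|I|}2^{-1}-\binom n2^{-1}\le\frac C{n^2L^4}.
\]
The first expression vanishes when $\sigma=0$. Markov's inequality with $p=2L$ gives $|U_n-U_I[h]|\le Cr_n/L$, except with probability $2n^{-2}$. The Borel--Cantelli lemma completes the proof of Theorem~\ref{thm:grow}.

\emph{The corollary.} By \eqref{eq:spec}, some $k$ with $1\le k\le D(n)$ satisfies $\tau_k^2+k/n\le D(n)/n$. Substituting it in Theorem~\ref{thm:grow} proves the first assertion.

If $\sigma=0$, then $\binom n2(U_n-\theta)$ is a martingale. On the range $2^im\le n<2^{i+1}m$, apply Doob's maximal inequality and \eqref{eq:mom} with $p_i=2+\log\{(i+1)^2/\alpha\}$. This gives $|U_n-\theta|\le Cp_i/n$ throughout the range, except with probability $e^{-p_i}$. These probabilities sum to less than $\alpha$ over $i\ge0$, and $p_i\le C_\alpha\{1+\log\log(en/m)\}$. Finally, the probability that $|\wU_n-U_n|\le1/n$ for all $n\ge m$ tends to one. Enlarging $C_\alpha$ proves the second assertion. \qed

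\end{document}
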